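# Fast Restricted Causal Inference: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kłopotek's Fr(k)CI algorithm builds a belief network with hidden variables from independence tests that condition on at most $k$ variables. Its main theorem says that the network shows no false independence and misses no true independence of order at most $k$. We give a short, self-contained proof. The statement needs a correction: with the rules as printed, the second assertion fails on an example with six visible variables. We prove the first assertion for every network the printed algorithm returns. We prove the whole theorem, for every $k$, once two standard orientation rules are added and a slip in the definition of a removable node is mended. No further tests are needed.

**Keywords:** belief networks, hidden variables, low-order independence, ancestral graphs

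# 1 Introduction

Tests of conditional independence become costly and unreliable as the conditioning set grows. It is therefore natural to bound its size and to ask whether a trustworthy belief network can still be recovered, even when some causes are unobserved.

Kłopotek [4] proposed Fr(k)CI for this purpose, as a variant of the CI algorithm of Spirtes, Glymour and Scheines [10]. Theorem 12 of [4] asserts its correctness. The argument passes through a restricted including path graph and a case analysis spread over twelve figures.

Later work offers another route. Spirtes [9] showed that the related FCI algorithm stays sound when interrupted. Kocaoglu [5] represented the low-order independencies of a fully observed DAG by a maximal ancestral graph in the sense of [8]. To obtain a network along this route one needs two substantial results: a characterization of Markov equivalence [1], and the construction of an equivalent graph from a partially oriented one [2], [11].

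The present proof assumes none of these results. Its centre is Theorem 4, which says that the orientation rules discover everything needed to keep a well-chosen connecting path connecting. Applied to the true structure, it gives one half of the main theorem. Applied to the output, it gives the other. Section 7 identifies the ideas taken from earlier work.

# 2 Basic Notions

Let $G$ be a finite DAG with visible nodes $V_s$ and hidden nodes $V_h$, and let $k\ge 0$. As in [4], tests are reliable: they report d-separation in $G$. Separation of sets is decided pair by pair, so we consider only pairs of nodes.

A *mixed graph* has at most one edge between two nodes, of type $\to$ or $\leftrightarrow$. An asterisk stands for an arbitrary end mark. Ancestors are defined by directed paths, and each node is its own ancestor. The graph is *ancestral* if $a *\!\to b$ implies that $b$ is not an ancestor of $a$.

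A *walk* may repeat nodes, while a *path* may not. An interior occurrence of a node is a *collider* if both its edges have arrowheads there. For distinct $x,y\notin S$, a walk from $x$ to $y$ is *$S$-connecting* if

- all its nodes lie in $\mathrm{An}(\{x,y\}\cup S)$, and
- every occurrence of a node of $S$ is a collider.

If there is no such walk, $S$ *separates* $x$ and $y$. Two facts are immediate.

**(W1)** Cutting out the part between two occurrences of a node leaves a connecting walk. So a connecting walk yields a connecting path.

**(W2)** Each node of a walk is an ancestor of an endpoint or of a collider. In particular, a path whose colliders are exactly its nodes in $S$ is $S$-connecting.

In a DAG, our separation is d-separation. This restates the moralization criterion [6]: $S$ d-separates $x,y$ if and only if it separates them in the moral graph of $\mathrm{An}(\{x,y\}\cup S)$. Indeed, a collider in $S$ can be skipped along the moral edge between its parents, and an added moral edge can be expanded into a collider. Also, replacing each $a\leftrightarrow b$ by $a\leftarrow h_{ab}\to b$ does not change separation among the original nodes.

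A *pattern* $\pi$ may in addition have undetermined marks $\circ$ and *constraints* $[a,b,c]=[c,b,a]$. A constraint says that $b$ is not a collider on the path $a,b,c$. The triple $a,b,c$ is *decided* if $\pi$ contains either this constraint or $a *\!\to b\leftarrow\!* c$.

A *completion* of $\pi$ is a mixed graph with the same adjacencies that keeps all arrowheads and tails of $\pi$ and obeys its constraints. It is *lean* if it has no directed cycle and each of its bidirected edges is already bidirected in $\pi$.

Let $m$ be an interior node of a path in $\pi$ with non-adjacent ends $x,y$. The path is a *definite discriminating path* for $m$ if every node $v$ strictly between $x$ and $m$ satisfies the two conditions below, and the same holds with $x,y$ exchanged.

- (a) The edge reaching $v$ from the side of $x$ has an arrowhead at $v$.
- (b) Either $v$ is a collider and $v\to y$, or $v$ is marked as a non-collider (by a tail or a constraint) and $v\leftarrow\!* y$.

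We call it *simple* if it has the form $v_0,\dots,v_p,y$ with $p\ge2$, $m=v_p$, and $v_1,\dots,v_{p-1}$ all colliders.

# 3 The Algorithm

A node $a$ is *legally removable* if there is no constraint $[b,a,c]$ and no edge $a\to b$.

**A, B)** Start from the complete graph on $V_s$. Delete the edge between $a$ and $b$ whenever a set of at most $k$ other visible nodes separates them in $G$. Record such a set as $\mathrm{Sepset}(a,b)$.

**C)** Mark all edge ends $\circ$. For each path $a,b,c$ with $a,c$ non-adjacent, record $[a,b,c]$ if $b\in\mathrm{Sepset}(a,c)$. Otherwise orient $a *\!\to b\leftarrow\!* c$.

**D)** Apply the following rules until they add no mark or constraint.

- **(D1)** If $a,b$ are adjacent and a directed path leads from $a$ to $b$, orient $a *\!\to b$.
- **(D2)** If $a *\!\to b\leftarrow\!* c$ and $[a,d,c]$, with $a,c$ non-adjacent and $d,b$ adjacent, orient $d *\!\to b$.
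- **(D3)** Let a definite discriminating path for $m$ join $x$ and $y$, and let the neighbours $a,c$ of $m$ on it be adjacent. Record $[a,m,c]$ if $m\in\mathrm{Sepset}(x,y)$. Otherwise orient $a *\!\to m\leftarrow\!* c$.
- **(D4)** If $a *\!\to b$ and $[a,b,c]$, orient $b\to c$.
- **(D5, added)** If $a,c$ are adjacent and $a\to b *\!\to c$ or $a *\!\to b\to c$, orient $a *\!\to c$.
- **(D6, added)** If $[a,b,c]$ and $a\to c$, orient $b\to c$.

**E)** Turn each $a\circ\!\to b$ into $a\to b$.

**F)** In a working copy, repeatedly delete a legally removable node $a$ together with its edges and constraints. For each edge $a\circ\!-\!\circ b$ so deleted, orient $a\leftarrow b$ in the original. Finish when the copy is empty.

**G)** Replace each $a\leftrightarrow b$ by $a\leftarrow h_{ab}\to b$, with $h_{ab}$ a new hidden node. Return the result.

Note that a tail is only ever placed together with an arrowhead at the other end of its edge.

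# 4 Differences from the Printed Algorithm

There are two differences from [4].

First, [4] forbids the removal of $a$ in the presence of any edge $a *\!\to b$. Taken literally, this blocks both ends of a bidirected edge for ever, although step G expects such edges. We read the condition as $a\to b$. Every removal allowed by the literal wording is also allowed by ours.

Second, D5 and D6 are absent from [4]. They supply rule R2 and the tail orientation in rule R4 of present-day FCI [11]. By the *printed rules* we mean D1–D4. Section 6 shows that Theorem 12 of [4] is false for the printed rules, however step F is read.

# 5 Properties of the Algorithm

Let $M$ be the mixed graph with the adjacencies left by step B, in which an edge has a tail at $a$ exactly when $a$ is an ancestor in $G$ of its other end.

**THEOREM 1** *$M$ is ancestral. For visible $x,y$ and $S\subseteq V_s$:*

*(i) if $x,y$ are $S$-connected in $G$, they are so in $M$;*

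*(ii) the converse holds when $|S|\le k$.*

**PROOF:** Call a walk in $G$ between visible nodes $a,b$ *including* if it lies in $\mathrm{An}(\{a,b\})$ and all its visible interior occurrences are colliders. If $a\ne b$, it connects them given any set of other visible nodes, so they are adjacent in $M$. In particular, consecutive visible nodes of a directed path in $G$ are joined by a directed edge in $M$. Hence $G$ and $M$ have the same ancestor relation on $V_s$, and $M$ is ancestral.

(i) Take an $S$-connecting walk in $G$. At each hidden collider insert a round trip along a directed path towards $\{x,y\}\cup S$, turning back at the first visible node. The walk is still connecting and now has only visible colliders. By (W2), cutting it at all visible nodes splits it into including walks.

Among all connecting walks split into including walks, choose one with the fewest pieces. By (W1), no piece has equal ends. A cut point in $S$ is not an ancestor of either neighbouring cut point, since otherwise its two pieces could be merged. So the cut points form an $S$-connecting walk in $M$.

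(ii) Let $ab$ be an edge of an $S$-connecting walk in $M$. The set $S'=(S\cap\mathrm{An}(\{a,b\}))\setminus\{a,b\}$ has at most $k$ elements, so $G$ has an $S'$-connecting path from $a$ to $b$. This path lies in $\mathrm{An}(\{a,b\})$, so its interior nodes in $S$ belong to $S'$ and are colliders.

If the path begins $a\to w$, acyclicity forces $w\in\mathrm{An}(b)$, so $a\to b$ in $M$. The same applies at $b$. Thus the path has an arrowhead at each end where the edge has one. Replacing every edge by its path gives an $S$-connecting walk in $G$. Q.e.d.□

**THEOREM 2** *Let $K$ be an ancestral graph with the adjacencies of $M$, in which each $\mathrm{Sepset}(x,y)$ separates $x$ and $y$. Then $K$ is a completion of the pattern throughout steps C and D. In particular, this holds for $K=M$.*

**PROOF:** We use induction on the rule applications. D4 is immediate. Reversing the conclusion of D1 or D5 would contradict ancestrality. D2 reduces to D5, because $d\to a$ or $d\to c$ in $K$. In D6, $b$ is a parent of $a$ or of $c$ in $K$, hence an ancestor of $c$.

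For D3 put $S=\mathrm{Sepset}(x,y)$. Call an interior node of a path *open* if it is a collider in $S$ or a non-collider outside $S$, with respect to $K$. By (W2), no path from $x$ to $y$ has all its interior nodes open.

Go along the discriminating path from $x$ towards $m$. Suppose that $v\neq m$ and that the interior nodes before $v$ are open. Then $v$ is not open on the path $x,\dots,v,y$. By (a) and (b), its collider status there is opposite to its status on the discriminating path, so it is open on the latter. The same argument applies from $y$.

Hence $m$ is not open, which is the conclusion of D3. Step C is the same argument for a path of three nodes. Finally, $M$ meets the hypothesis by Theorem 1(ii). Q.e.d.□

So the rules never conflict. Their premises remain true as marks and constraints are added, so the order of application is irrelevant.

Call a pattern reached during step D *closed* if nothing can be added by D4, or by D3 on a simple path. Both the printed and the amended rules end with a closed pattern.

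**THEOREM 3** *Let $v_0,\dots,v_p,c$ be a path in a closed pattern $\pi$, with $p\ge1$ and $v_0,c$ non-adjacent. Suppose that, in $\pi$, each $v_i$ with $0<i<p$ is a collider on this path and has an edge to $c$ with no arrowhead at $v_i$. Then all these edges are $v_i\to c$, and the triple $v_{p-1},v_p,c$ is decided.*

**PROOF:** For $p=1$ this is step C. For $p>1$ apply induction to $v_0,\dots,v_{p-1},c$. Its last triple is decided and is not a collider, so D4 gives $v_{p-1}\to c$. The whole path is now a simple discriminating path, and D3 applies. Q.e.d.□

**THEOREM 4** *Let $K$ be an ancestral completion of a closed pattern $\pi$. Assume that either*

*(α) each non-adjacent pair is separated in $K$ by some set, or*

*(β) $K$ is lean.*

*If $x,y$ are $S$-connected in $K$, they are $S$-connected in every completion of $\pi$.*

**PROOF:** Edges refer to $K$ unless $\pi$ is named. Put $T=\{x,y\}\cup S$, and let $\delta(v)$ be the length of a shortest directed path from $v$ to $T$. Among the shortest $S$-connecting walks $x=v_0,\dots,v_n=y$, choose one minimizing $\sum_i\delta(v_i)$. It is a path.

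We shall use the following construction and its mirror image.

(∗) Let $v_i$ be a collider and $v_i\to d$. Take the largest $h<i$ such that $v_h$ is not both a member of $S$ and a parent of $d$. It exists because $v_0\notin S$. Then $v_{h+1},\dots,v_i$ are colliders and parents of $d$. Since $v_h *\!\to v_{h+1}\to d$, we have $v_h\neq d$. If $v_h,d$ are adjacent, ancestrality gives $v_h *\!\to d$, and this edge is bidirected if $v_h\in S$. In that case we call $v_0,\dots,v_h,d$ a *bypass*. It ends with an arrowhead, and its interior nodes in $S$ are colliders.

*Part I: every triple $v_{i-1},v_i,v_{i+1}$ is decided.*

Suppose that the triple at $i$ is undecided. By step C, $v_{i-1}$ and $v_{i+1}$ are adjacent. Since $v_i$ cannot be skipped, their edge has a tail at a node of $S$. Call $i$ *left* if that node is $v_{i-1}$, and *right* otherwise.

For a left index $i$, apply (∗) to $v_{i-1}\to v_{i+1}$. A bypass would shorten the walk. So $v_h,v_{i+1}$ are non-adjacent, and $v_{h+1},\dots,v_{i-1}$ are colliders and parents of $v_{i+1}$. By Theorem 3, one of the indices $h+1,\dots,i-1$ is undecided. The mirror statement holds for right indices.

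Thus the first undecided index is right and the last is left. Choose consecutive undecided indices $j<i$ with $j$ right and $i$ left, and take $h$ as above for $i$. Then $h<j$. The mirror statement for $j$ shows that $v_i$ is a collider and a parent of $v_{j-1}$. Each hypothesis now gives a contradiction.

- Under (α): the node $v_{j-1}$ is either $v_h$ or a parent of $v_{i+1}$. So every interior node of $v_h,\dots,v_{i+1}$ is a collider and an ancestor of an endpoint. No set can separate these non-adjacent endpoints.
- Under (β): we have $v_i\leftrightarrow v_{i-1}\to v_{i+1}$, so ancestrality gives $v_i\leftrightarrow v_{i+1}$. Both path edges at $v_i$ are then bidirected in $\pi$, and the triple at $i$ is decided.

*Part II: every collider $v_i$ has a directed path to $T$ in $\pi$.*

Let $v_i=d_0\to d_1\to\dots\to d_r\in T$ be a shortest such path in $K$. We may assume $r\ge1$. Apply (∗) to $v_i\to d_1$ on both sides. Two bypasses would join into a connecting walk that is shorter, or equally long with a smaller sum.

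So on one side, say that of $x$, the nodes $v_h,d_1$ are non-adjacent. By Part I and Theorem 3, the triple $v_{i-1},v_i,d_1$ is decided. It is a non-collider, and $v_{i-1} *\!\to v_i$ is in $\pi$, so D4 gives $v_i\to d_1$ in $\pi$.

For $0<t<r$, the nodes $d_{t-1},d_{t+1}$ are non-adjacent, since their edge would be a directed shortcut. So step C and D4 orient the rest of the directed path.

In any completion of $\pi$, our path has the same colliders by Part I. They are ancestors of $T$ by Part II. By (W2), the path is $S$-connecting. Q.e.d.□

**THEOREM 5** *If steps E and F finish on a closed pattern $\pi$, they produce a lean completion of $\pi$.*

**PROOF:** They replace only circles and create no bidirected edge. Every directed edge points to the endpoint removed first, so there is no directed cycle.

Consider a constraint $[a,b,c]$. If $\pi$ has an arrowhead at $b$ on one of its two edges, D4 has put a tail on the other. Otherwise both edges become directed. One of $a,c$ is removed before $b$, and its edge points away from $b$. Q.e.d.□

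Let $\pi_0$ be the closed pattern obtained from step C by exhausting D2, D4, D5, D6, and D3 on simple paths only.

**THEOREM 6** *(i) Every lean completion of $\pi_0$ is ancestral. (ii) Steps E and F finish on $\pi_0$.*

The proof is in Appendix A.

**THEOREM 7 (main theorem)** *Let $G$ and $k$ be arbitrary, and consider d-separation statements about visible nodes.*

*(i) With either the printed or the amended rules, any network returned is a DAG, and each of its d-separations holds in $G$, whatever the size of the conditioning set.*

*(ii) With the amended rules, a network is returned whatever choices are made in step F. For conditioning sets of size at most $k$, it has exactly the dependencies and independencies of $G$.*

**PROOF:** Let $\pi$ be the pattern after step D, and $H$ the graph after step F. Step G preserves acyclicity and separation, so it suffices to consider $H$.

(i) By Theorem 5, $H$ is an acyclic completion of $\pi$. By Theorems 1 and 2, $M$ is an ancestral completion satisfying (α). A connection in $G$ passes to $M$ by Theorem 1(i), and then to $H$ by Theorem 4.

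(ii) Let $K$ be any lean completion of $\pi_0$. It is ancestral by Theorem 6(i), so its connections pass to $M$ by Theorem 4. Theorem 1(ii) then gives

(†) if $|S|\le k$ and $S$ separates $x,y$ in $G$, it separates them in $K$.

Such a $K$ exists by Theorems 6(ii) and 5. By (†) and Theorem 2, it is also a completion of $\pi$. Since $\pi$ extends $\pi_0$, the graphs $\pi_0$, $\pi$ and $K$ have the same bidirected edges. Hence each edge of $\pi$ with exactly one arrowhead is directed in the same way in $K$.

At any stage of step F, a remaining node with no remaining child in $K$ is therefore legally removable. So step F finishes. By Theorem 5, its result $H$ is a lean completion of $\pi$, and hence of $\pi_0$. Thus (†) applies to $H$, which together with (i) proves the claim. Q.e.d.□

# 6 A Counterexample to the Printed Rules

Take $k=3$ and visible nodes $x,z,u,q,y,w$. Let $G$ have the edges

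$$x\to q,\quad z\to u,\quad z\to q,\quad z\to y,\quad u\to q,\quad u\to y,\quad q\to y,$$

and three separate hidden common causes, written

$$w\leftrightarrow u,\qquad w\leftrightarrow q,\qquad w\leftrightarrow y.$$

The empty set separates the pairs $xz$, $xu$, $xw$ and $zw$. The set $S=\{z,u,q\}$ separates $x$ and $y$: a path from $x$ that passes $q$ as a collider is blocked at $z$, at $u$, or at the childless node $w$. So $M$ is the mixed graph displayed. By Theorem 2, all marks placed in steps C and D agree with it.

Step C gives $x *\!\to q\leftarrow\!* w$ and $z *\!\to u\leftarrow\!* w$. Then D4 gives $q\to y$, and D3 on $x,q,w,y$ gives $q *\!\to w\leftarrow\!* y$.

However, no printed rule can place the arrowhead $u *\!\to w$.

- Step C and D2 need two non-adjacent neighbours of $w$, and there are none.
- D1 and D4 would make $u$ an ancestor of $w$ in $M$.
- D3 needs a discriminating path for $w$ with $u$ next to $w$. Its ends are non-adjacent and differ from $w$, so we may take it to begin $x,q$. Interior nodes beyond $w$ must be adjacent to $x$, so there are none. By (a), neither $z$ nor $u$ lies between $x$ and $w$. Thus $u$ is the other endpoint, and $w$ is preceded by $q$ or $y$. That node is a collider on the path in $M$, so (b) requires it to be a parent of $u$, which it is not.

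Step E therefore produces $w\to u$. Now the path $x,q,w,y$ is $S$-connecting, because its colliders are $q\in S$ and $w\in\mathrm{An}(S)$. An independence of order $3$ has been lost before step F begins.

With the amended rules, D3 records $[q,u,y]$, D6 gives $u\to y$, and D5 supplies the missing arrowhead.

# 7 Discussion and Concluding Remarks

Theorem 7 gives the full conclusion of Theorem 12 of [4] for the amended algorithm. For the printed rules it gives the claim in the abstract of [4], that no false independence is produced. We do not claim that step F always finishes under those rules. The example shows what the appendix of [4] overlooks: a path can keep all its colliders and still become active, because a collider gains a descendant.

Several ingredients come from earlier work.

- $M$ is the $k$-closure of [5], here with hidden nodes allowed. Theorem 1 extends Lemma 3.6 there and is close in purpose to [9] and to the marginalization theorem of [8].
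- Theorem 3 is a version of Lemma 3.10 of [1]. The choice of a shortest connecting path with colliders nearest to the conditioning set also comes from [1] and its predecessors.
- Claim 1 of Appendix A is the balance property of [2, Lemma 4.1] and [11], which goes back to Meek [7] for DAGs. Induction on the time at which an arrowhead appears is the strategy of [2].
- Step F is a sink elimination in the manner of Dor and Tarsi [3].

The saving lies in what no longer has to be proved. The route through [1], [2], [11] characterizes Markov equivalence, proves that the unoriented part is chordal, proves that the oriented graph is maximal, and checks it against the characterization. Here the single construction (∗) handles both the triples on a path and the descendants of its colliders. Case (β) of Theorem 4 then applies to the output before anything is known about its maximality. Removable nodes are found from $M$ without chordality. Finally, D1 and the general form of D3 need no analysis beyond soundness.

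# Appendix A

**Proof of Theorem 6**

All marks refer to the final pattern $\pi_0$. We start with an observation.

**(O1)** If $a *\!\to b\circ\!-\!* c$, then $a,c$ are adjacent. Otherwise step C or D4 would have replaced the circle.

**Claim 1.** *If $a *\!\to b\circ\!-\!* c$, then $a *\!\to c$.*

We use induction on the time at which $a *\!\to b$ was placed. The induction hypothesis (for a circle at $d$) and D5 (for a tail at $d$) give the following.

**(O2)** Suppose that $e *\!\to d$ was placed earlier, that $e$ and $d$ are both adjacent to $c$, and that the edge $dc$ has no arrowhead at $d$. Then $e *\!\to c$.

There are four ways in which $a *\!\to b$ can have arisen.

*Case 1: step C or D2.* There are non-adjacent $e,f$ with $e *\!\to b\leftarrow\!* f$, and either $a\in\{e,f\}$ or $[e,a,f]$. By (O1) and step C, the triple $e,c,f$ is decided. A constraint would give $c *\!\to b$ by D2. So $e *\!\to c\leftarrow\!* f$, and $a *\!\to c$ follows directly or by D2.

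*Case 2: D5.* If the premise was $a\to d *\!\to b$, induction gives $d *\!\to c$, and D5 applies. If it was $a *\!\to d\to b$, then $d,c$ are adjacent by (O1). An arrowhead $c *\!\to d$ would give $c *\!\to b$ by D5, so (O2) applies.

This case also covers D4 and D6 acting on a constraint $[v_{p-1},v_p,y]$ from D3. The only new arrowhead they can place is $v_p *\!\to y$, and $v_p *\!\to v_{p-1}\to y$ is already present.

*Case 3: D4 acting on a constraint from step C.* Here $e *\!\to a\to b$, with $e,b$ non-adjacent. Again D5 excludes $c *\!\to a$. If $a\to c$, we are done. Otherwise $a\circ\!-\!* c$, and induction gives $e *\!\to c$. The triple $e,c,b$ is decided, and a constraint would give $c\to b$ by D4. So $b *\!\to c$, and D5 gives $a *\!\to c$.

*Case 4: D3 on a simple path $v_0,\dots,v_p=b,y$.* Here $a\in\{v_{p-1},y\}$, and both these nodes are adjacent to $c$ by (O1). Since $v_{p-1}\to y$, by D5 it suffices to prove $y *\!\to c$.

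Suppose this fails. The edge $c\to y$ would give $c *\!\to b$ by D5, so $c\circ\!-\!* y$. In particular, $c$ is not on the path.

There is no arrowhead $c *\!\to v_i$ with $0<i<p$. Otherwise $v_0,\dots,v_i,c,y$ would be a simple discriminating path, and D3 or D6 would replace the circle at $c$.

Some $v_h$ is not adjacent to $c$. Otherwise (O2), applied to $v_0 *\!\to v_1$, would give $v_0 *\!\to c\circ\!-\!* y$, contrary to (O1). Take the largest such $h$, so that $h\le p-2$. Theorem 3, applied to $v_h,\dots,v_p,c$, shows that $v_{p-1}\to c$ and that $v_{p-1},b,c$ is decided. Then either $c *\!\to b$, or D6 gives $b\to c$. Both contradict the circle at $b$. This proves Claim 1.

Call a path $u_0,\dots,u_r$ *forward* if no edge $u_iu_{i+1}$ has an arrowhead at $u_i$.

**Claim 2.** *There is no forward path $u_0,\dots,u_r$ with $u_r *\!\to u_0$.*

Take a shortest counterexample. It is not a directed path, because $M$ is an ancestral completion. Let $i$ be the least index with $u_i\circ\!-\!* u_{i+1}$.

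If $i=0$, Claim 1 gives $u_r *\!\to u_1$, and $u_0$ can be dropped. If $i>0$, then $u_{i-1}\to u_i$, and (O1) gives an edge $u_{i-1}u_{i+1}$. It has no arrowhead at $u_{i-1}$, since D5 would then replace the circle at $u_i$. So $u_i$ can be dropped. Either way we obtain a shorter counterexample, which proves Claim 2.

(i) A directed path in a completion is forward in $\pi_0$. By Claim 2, it cannot join the ends of a bidirected edge of $\pi_0$. A lean completion has no other bidirected edges and no directed cycle, so it is ancestral.

(ii) Let $R\neq\emptyset$ be the set of nodes remaining at some stage of step F. Form a digraph on $R$ with an arc from $a$ to $b$ whenever $\pi_0$ has an edge $ab$ with no arrowhead at $a$. Take a strongly connected component $Q$ that no arc leaves, and a node $v\in Q$ with no $M$-child in $Q$.

An edge $v\to w$ or $v\circ\!\to w$ with $w\in R$ would put $w$ in $Q$. There would then be a forward path from $w$ to $v$, contrary to Claim 2. A constraint $[a,v,c]$ within $R$ would make $a$ or $c$ an $M$-child of $v$, and this child would lie in $Q$, contrary to the choice of $v$.

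Hence $v$ is legally removable, and step F continues until no node is left. Q.e.d.□
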